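# Decoding Independently Noisy Successor Features for Entropy-Regularised Transfer across Dissimilar Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Successor features learned in one environment become wrong when the dynamics change. Abdolshah et al. (2021) proposed to treat them as noisy measurements of the target's successor features. We show that this hypothesis makes entropy-regularised transfer tractable when a local simulator of the target is available. The target is any finite discounted Markov decision process. The source supplies its optimal regularised action values, corrupted by independent, centred, sub-Gaussian noise that is drawn once and cannot be resampled. For a fixed number of actions and any fixed ratio of noise to temperature, we recover any optimal action value to accuracy $\varepsilon$ and obtain a policy with expected regularised loss at most $\varepsilon$. The time per decision is polynomial in the horizon, the inverse temperature and $1/\varepsilon$. The degree is an absolute constant, and the bound does not depend on the number of states. No smoothness, linearity, mixing or closeness of the dynamics is assumed. We also prove that exponential dependence on the ratio of noise to temperature is unavoidable. For bounded noise, we determine this exponent up to logarithmic factors.

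## 1. Introduction

Reinforcement learning (RL) agents are expensive to train, so what was learned on one task should be reused on the next. Successor features (Dayan, 1993; Barreto et al., 2017) achieve this when only the reward changes. When the dynamics change too, the stored features describe a future that will not occur.

Several remedies have been proposed. Zhang et al. (2017) fit a linear map from source to target successor features. Abdolshah et al. (2021) regard source successor features as measurements of the target's, corrupted by independent Gaussian noise, and combine them with target data in a Gaussian process (GP). Their guarantee retains distances between the rewards and between the transition kernels, which do not shrink with more target data. Its estimation term is small only where the GP can generalise from observed states. The recent bound of Nikulski et al. (2026) also retains a distance between kernels.

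Planning with a simulator avoids the need to generalise, but it is costly. Sparse sampling is exponential in the horizon (Kearns et al., 2002). Regularisation gives polynomial dependence on the accuracy when the discount is treated as a constant (Grill et al., 2019; Dam, 2026). An approximate value function shortens the horizon at the price of a bias (Cheng et al., 2021). On deterministic trees more is known. Backtracking corrects bounded errors in regularised values in polynomial time (Sinclair & Jerrum, 1989; Rohatgi et al., 2025), and search with permanently noisy advice has a noise threshold (Boczkowski et al., 2021). Backtracking, however, reweights whole trajectories. With stochastic transitions this also reweights the moves of the environment, and so solves a different problem (Levine, 2018). *The question left open is whether one noisy copy of the target's values suffices for efficient, near-optimal control in an arbitrary stochastic environment.*

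We answer it positively for entropy-regularised control with a local simulator. The Bellman equation ties each value to the values that follow it, so every new state on an optimal trajectory gives another measurement of the value at its start. Averaging these measurements would remove the noise, but there are three obstacles. Following an optimal trajectory requires accurate values in the first place. A policy computed from the table is attracted to the table's errors. Finally, a trajectory may revisit a few states for a long time and collect no new measurement.

We count time by the number of distinct states visited, and alternate between improving the policy and averaging the noise. One round turns error $\kappa$ into $\kappa^{3/2}$ at a cost polynomial in $1/\kappa$. The costs of successive rounds therefore multiply to a polynomial. Our contributions are:

- A decoder that removes independent noise from the optimal regularised action values. For a fixed number of actions and any fixed ratio of noise to temperature, it runs in polynomial time, independently of the number of states (Theorem 1);
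- A transfer policy with arbitrarily small expected regularised loss under the same conditions, with no term for the distance between the environments (Theorem 2); and,
- A lower bound showing that exponential dependence on the ratio of noise to temperature is necessary (Theorem 3).

## 2. Background

### 2.1. Reinforcement Learning

The target is a Markov decision process (MDP) $\langle\mathcal S,\mathcal A,p,r,\gamma\rangle$. The state space is finite but arbitrarily large, there are $A\ge2$ actions, and $r\in[0,1]$. The horizon is $H=1/(1-\gamma)$. At temperature $\tau\in(0,1]$, the regularised value of a policy is

$$V^\pi(s)=\mathbb E^\pi\sum_{t\ge0}\gamma^t\Big[r(s_t,a_t)-\tau\,\mathrm{KL}\big(\pi(\cdot|s_t)\,\|\,\mathrm{Unif}\big)\Big].$$

Write $\mathrm{lse}(x)=\tau\log\big(A^{-1}\sum_ae^{x_a/\tau}\big)$. The optimal values lie in $[0,H]$ and satisfy

$$Q^*=r+\gamma pV^*,\qquad V^*(s)=\mathrm{lse}\,Q^*(s,\cdot),\qquad \pi^*(a|s)\propto e^{Q^*(s,a)/\tau}$$

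(Geist et al., 2019). Telescoping these equations gives

$$V^*(s)-V^\pi(s)=\tau\,\mathbb E^\pi\sum_{t\ge0}\gamma^t\,\mathrm{KL}\big(\pi(\cdot|s_t)\,\|\,\pi^*(\cdot|s_t)\big).\tag{1}$$

A *local simulator* accepts an action and a state that has already been seen. It returns the reward and a fresh next state. Throughout, $\|\cdot\|$ is the supremum norm, and $C$ is an absolute constant that may change between lines.

### 2.2. Successor Features

Suppose $r=\boldsymbol\phi^{\mathrm T}\mathbf w$. The successor features of $\pi$ are $\boldsymbol\psi^\pi(s,a)=\mathbb E^\pi\sum_t\gamma^t\boldsymbol\phi(s_t,a_t)$. Append the expected discounted KL penalty from time 1 onwards as one more coordinate, with weight $-\tau$. Then $Q^*=(\boldsymbol\psi^{\pi^*})^{\mathrm T}\mathbf w$.

We apply the measurement model of Abdolshah et al. (2021, Eq. (8)) to the target's optimal policy. Each source vector $\tilde{\boldsymbol\psi}(s,a)$ is then $\boldsymbol\psi^{\pi^*}(s,a)$ plus independent $\mathcal N(0,\sigma_{\mathbf S}^2\mathbf I)$ noise. Given the target's weights, $\tilde Q=\tilde{\boldsymbol\psi}^{\mathrm T}\mathbf w$ satisfies the following assumption with $\sigma=\sigma_{\mathbf S}\|\mathbf w\|_2$.

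**Assumption 1.** The source table is $\tilde Q(s,a)=Q^*(s,a)+\xi(s,a)$. The errors $\xi(s,a)$ are independent and centred, and $\mathbb E e^{\lambda\xi(s,a)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

The bound $\sigma$ is known, while the laws of the errors may differ and are unknown. The table is drawn once, so reading an entry again returns the same number. Nothing else about the source is used. A *query* is a simulator call or a reading of one entry.

## 3. Method

We divide the rewards and the table by $\tau$, so that the temperature is 1. We describe the method for scaled errors satisfying $|\xi|\le B$, where $B\ge1$. The proof of Theorem 1 reduces the general case to this one.

**The discovery process.** Interpret discounting as a move to a terminal state $\bot$, so that the transition law is $P=\gamma p+(1-\gamma)\delta_\bot$. We cut a trajectory into steps whenever it discovers a state. A *node* consists of the list $K$ of states found so far and a label. A step starts at a node and ends by passing through one of its *ports*. Two kinds of node alternate.

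- At a *state node* $(K,s)$, with $s\notin K$, the agent chooses an action. The ports are the actions, and port $a$ leads to $(K\cup\{s\},(s,a))$.
- At a *pair node* $(K,(s,a))$, with $s\in K$, the agent executes $a$ and keeps acting until it leaves $K$. The ports are the pairs $e\in K\times\mathcal A$ from which it may leave. Port $e$ leads to $(K,s')$, where $s'\sim P(\cdot|e)$ conditioned on $s'\notin K$.

After reaching $\bot$, the process alternates between a dummy state node and a dummy pair node. Each has one port, and its reward, value and noise are zero. Let $\nu_e$ be the law of the node reached through port $e$. For a function $f$ on nodes, $\nu f$ denotes the vector $(\mathbb E_{\nu_e}f)_e$.

Given a payoff $x_e$ for each port, the *local problem* at a node $z$ is to maximise the regularised reward of the step plus the payoff of the port used. Call its value $\Phi_z(x)$. At a state node this is $\mathrm{lse}(x)$, and at a dummy node it is $x$. At a pair node it is $Q(s,a)$, where

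$$Q(e)=r(e)+\sum_{s'\in K}P(s'|e)\,\mathrm{lse}\,Q(s',\cdot)+\big(1-P(K|e)\big)x_e,\qquad e\in K\times\mathcal A.\tag{2}$$

Local problems of this kind appear in Hauskrecht et al. (1998) and Kearns & Singh (2002).

Let $U^*(z)$ be $V^*(s)$ or $Q^*(s,a)$, according to the label of $z$. Likewise, let $\tilde U(z)$ be $\mathrm{lse}\,\tilde Q(s,\cdot)$ or $\tilde Q(s,a)$. We want the correction

$$v=U^*-\tilde U.$$

It depends only on the label, satisfies $\|v\|\le B$, and equals $-\xi$ at pair nodes. Using the table as a shaping potential (Ng et al., 1999), put

$$F_z(y)=\Phi_z(y+\nu\tilde U)-\tilde U(z),\qquad y^*=\nu v.$$

Let $\pi_y$ be the optimal policy of this local problem and $q_z(y)$ the law of the port it uses. There are three *primitive operations*: evaluating $F_z(y)$, drawing from $q_z(y)$, and drawing from $\nu_e$. We first treat them as exact. Lemma 7 implements them with queries.

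**Controllers and clocks.** A *controller* is a randomised procedure that returns a vector $y$ at any node, using fresh randomness on each call. To run it, we draw $y_t$ at $z_t$, then $e_t\sim q_{z_t}(y_t)$, then $z_{t+1}\sim\nu_{e_t}$. The *score* of the step is

$$g_t=F_{z_t}(y_t)-y_t(e_t).$$

The *$h$-clock* rings independently with probability $1/h$ at each time $t\ge1$ at which $z_t$ is a pair node. Its first ring $T$ is independent of the run, and $\mathbb ET\le2h$.

An *estimator* $\hat f$ is a randomised procedure that guesses $v$. It is *$(\kappa,\delta)$-accurate* if $\Pr(|\hat f(z)-v(z)|>\kappa)\le\delta$ at every fixed node. This probability covers both the table and the run.

Fix a confidence parameter $\Lambda\ge3$. We use two subroutines.

- $\mathrm{Mean}(Z,M,\zeta)$ draws $\lceil8M^2(\Lambda+1)/\zeta^2\rceil$ independent copies of $Z$ and clips them to $[-M,M]$. It rounds each at random to $\pm M$, preserving its mean, and returns the average.
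- $\mathrm{Read}(c)$ is an estimator built from a controller $c$. Given a node, it restarts from the node $z=(\emptyset,s)$ or $z=(\{s\},(s,a))$ with the same label. It draws $y$ from $c$ at $z$ and returns $F_z(y)$. At dummy nodes it returns 0.

> **Algorithm 1** The controller $\mathrm{Improve}(c,h,\hat f,\zeta)$, called at a node $z$.
>
> 1. Set $n=2\lceil h\log(24B/\zeta)\rceil$. Let $T$ be the first ring of the $h$-clock started at $z_0=z$.
> 2. For each port $e$, sample $Z_e$ by drawing $z_1\sim\nu_e$, running $c$ for $n$ steps, and setting
> $$Z_e=\sum_{t=1}^n\big[\Pr(T>t)\,g_t+\Pr(T=t)\,\hat f(z_t)\big].$$
> 3. Return the vector $y(e)=\mathrm{Mean}(Z_e,30Bn,\zeta)$.

> **Algorithm 2** Decoding the entry $(s,a)$ to accuracy $\varepsilon$.
>
> 1. Set $\kappa=\kappa_1=10^{-9}/(B^2\Lambda)$. Let $h_0$ be the least power of two that is at least $8B^2(\Lambda+1)/\kappa_1^2$. Set $\zeta=\kappa_1/(96h_0)$, and let $c$ always return 0.
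> 2. For $h=2,4,\dots,h_0$, repeat $c\leftarrow\mathrm{Improve}(c,h,0,\zeta)$ a total of $\lceil40B\rceil$ times.
> 3. Repeat $c\leftarrow\mathrm{Improve}(c,h_0,0,\zeta)$ a further $\lceil\log_2(8/\kappa_1)\rceil+1$ times. Set $\hat f\leftarrow\mathrm{Read}(c)$.
> 4. While $\kappa>\varepsilon$:
>    - Set $m=\lfloor1/(12\kappa)\rfloor$ and $\zeta=\kappa^2/(12m^4)$.
>    - Let $c_0$ return $y(e)=\mathrm{Mean}(\hat f(z_1),2B,\zeta)$, where $z_1\sim\nu_e$.
>    - For $j=1,\dots,4$, set $c_j=\mathrm{Improve}(c_{j-1},m^j,\hat f,\zeta)$.
>    - Set $\hat f\leftarrow\mathrm{Read}(\mathrm{Improve}(c_4,m^4,0,\zeta))$ and $\kappa\leftarrow\kappa^{3/2}$.
> 5. Return $\tilde Q(s,a)+\hat f(s,a)$.

Lines 1–4 only define procedures, and line 5 runs them recursively. Rollouts and their nesting come from Tesauro & Galperin (1996) and Cazenave (2009). Blending a heuristic into a gradually lengthened horizon follows Cheng et al. (2021). The essential step is the last one in the loop. The current estimate guides the policy, but the values averaged along its trajectories are those of the *original* table, whose errors are still independent.

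### 3.1. Theoretical Analysis

We now ask how much target interaction is needed to remove the source's noise. We establish (1) an upper bound for recovering an optimal action value; (2) an upper bound for acting near-optimally; and (3) a lower bound. The theorems use the original, unscaled units. Running time counts queries, comparisons of states and real arithmetic, including $\exp$ and $\log$. Put

$$\rho=2(1+\sigma/\tau)\log(2A),\qquad
\Gamma=\begin{cases}\exp(C\rho\log^2\rho)&\text{if }|\xi|\le\sigma\text{ almost surely},\\ \exp(C\rho^2\log^4\rho)&\text{in general.}\end{cases}$$

#### Theorem 1

Under Assumption 1, let $\varepsilon,\delta\in(0,1/2]$. There is an algorithm that, given a local simulator and any fixed pair $(s,a)$, returns $\hat Q(s,a)$ with

$$\Pr\big(|\hat Q(s,a)-Q^*(s,a)|>\varepsilon\big)\le\delta.$$

The probability is over the table and the run. The running time is at most

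$$\Gamma\cdot\Big(\frac{H}{\tau\varepsilon\delta}\Big)^{C}.$$

**Proof:** The proof is in the supplementary materials and rests on the next two lemmas.

The degree $C$ depends on neither $\sigma/\tau$ nor $A$. In particular, there is no noise level above which polynomial decoding breaks down. Both lemmas use scaled units and assume independent centred errors with $|\xi|\le B$.

#### Lemma 1

The estimator in line 3 of Algorithm 2 is $(\kappa_1,N_0e^{-\Lambda})$-accurate and uses at most $N_0$ primitive operations, where $N_0=\exp\big(CB\log(B\Lambda)\log(AB\Lambda)\big)$.

#### Lemma 2

Let $\hat f$ be $(\kappa,\delta)$-accurate, with $\kappa\le\kappa_1$ and $\delta\ge e^{-\Lambda}$. Put $N=(AB\Lambda/\kappa)^C$. One pass through line 4 gives a $(\kappa^{3/2},N\sqrt\delta)$-accurate estimator that uses at most $N$ primitive operations and calls to $\hat f$.

The horizon appears in neither lemma. It enters the cost of a primitive operation, which is paid once and does not compound through the recursion. This is the purpose of the discovery process.

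#### Theorem 2

Under Assumption 1, let $\varepsilon\in(0,1/2]$. Given a local simulator, there is a randomised policy $\hat\pi$ that takes time at most $\Gamma\cdot(H/(\tau\varepsilon))^C$ per decision and satisfies, for every fixed state $s_0$,

$$\mathbb E_\xi\big[V^*(s_0)-V^{\hat\pi}(s_0)\big]\le\varepsilon.$$

**Proof:** See the supplementary materials.

For comparison, take one state, two actions, zero rewards and Gaussian noise with $\sigma=\tau$. By (1), acting directly on the table loses $\Omega(\tau H)$. For the unregularised objective, Theorem 2 gives expected loss at most $\varepsilon+\tau H\log A$.

Two extensions are immediate. If $n$ sources have mutually independent errors, averaging their tables replaces the sub-Gaussian parameter by $\sigma/\sqrt n$. If instead $\xi$ is a centred GP with known covariance $\Sigma\preceq\sigma^2\mathbf I$, we can add an independent GP with covariance $\sigma^2\mathbf I-\Sigma$, sampled as entries are read. The total noise is then independent, so both theorems apply.

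#### Theorem 3

Let $A=2$, $\sigma\le1$, $k=\lfloor\sigma/(32\tau)\rfloor\ge1$ and $H\ge2k$. Suppose an algorithm estimates $Q^*(s,a)$ to accuracy $\sigma/100$, with probability at least $3/4$, in every deterministic target. Then it needs at least $(32/17)^k/25$ simulator calls in the worst case, even if it reads the whole table for free. This holds for independent $\mathcal N(0,\sigma^2)$ noise, and also for the class of independent centred noise bounded by $\sigma$.

**Proof:** See the supplementary materials.

Taking $\sigma=1$ and $H=2k$ shows that the factor $\Gamma$ in Theorem 1 must be $\exp(\Omega(\sigma/\tau))$. For bounded noise and fixed $A$, our exponent is therefore optimal up to a squared logarithm.

## 4. Conclusion

We studied the hypothesis that source successor features are independent noisy measurements of the target's optimal ones. With entropy regularisation and a local simulator, it yields near-optimal regularised control in polynomial time, for a fixed number of actions and any fixed ratio of noise to temperature. The Bellman equation supplies the redundancy needed to remove the noise, so no kernel over states is required. This is a complexity result: the degree of our polynomial is large, and we report no experiments. The best degree, the exact dependence on $\sigma/\tau$ for Gaussian noise, and the case without simulator resets remain open.

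## References

Abdolshah, M., Le, H., Karimpanal George, T., Gupta, S., Rana, S., and Venkatesh, S. A new representation of successor features for transfer across dissimilar environments. *ICML*, 2021.

Arias-Castro, E., Candès, E. J., Helgason, H., and Zeitouni, O. Searching for a trail of evidence in a maze. *Annals of Statistics*, 2008.

Barreto, A., Dabney, W., Munos, R., Hunt, J. J., Schaul, T., van Hasselt, H., and Silver, D. Successor features for transfer in reinforcement learning. *NeurIPS*, 2017.

Boczkowski, L., Feige, U., Korman, A., and Rodeh, Y. Navigating in trees with permanently noisy advice. *ACM Transactions on Algorithms*, 2021.

Cazenave, T. Nested Monte-Carlo search. *IJCAI*, 2009.

Cen, S., Cheng, C., Chen, Y., Wei, Y., and Chi, Y. Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*, 2022.

Cheng, C.-A., Kolobov, A., and Swaminathan, A. Heuristic-guided reinforcement learning. *NeurIPS*, 2021.

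Dam, T. Second-order smooth planning with optimal-transport Bellman smoothing. arXiv:2609.06484, 2026.

Dayan, P. Improving generalization for temporal difference learning: The successor representation. *Neural Computation*, 1993.

Geist, M., Scherrer, B., and Pietquin, O. A theory of regularized Markov decision processes. *ICML*, 2019.

Grill, J.-B., Darwiche Domingues, O., Ménard, P., Munos, R., and Valko, M. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*, 2019.

Hauskrecht, M., Meuleau, N., Kaelbling, L. P., Dean, T., and Boutilier, C. Hierarchical solution of Markov decision processes using macro-actions. *UAI*, 1998.

Kazamaki, N. *Continuous Exponential Martingales and BMO*. Springer, 1994.

Kearns, M., Mansour, Y., and Ng, A. Y. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

Kearns, M. and Singh, S. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.

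Levine, S. Reinforcement learning and control as probabilistic inference: Tutorial and review. arXiv:1805.00909, 2018.

Liu, A. Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603, 2026.

Ng, A. Y., Harada, D., and Russell, S. Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*, 1999.

Nikulski, E., Habib, Y., Gomez, V., Jonsson, A., Moreno-Bote, R., and Segovia-Aguas, J. Robust successor features. arXiv:2609.31016, 2026.

Puterman, M. L. and Brumelle, S. L. On the convergence of policy iteration in stationary dynamic programming. *Mathematics of Operations Research*, 1979.

Rohatgi, D., Shetty, A., Saless, D., Li, Y., Moitra, A., Risteski, A., and Foster, D. J. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.

Sinclair, A. and Jerrum, M. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 1989.

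Tesauro, G. and Galperin, G. R. On-line policy improvement using Monte-Carlo search. *NeurIPS*, 1996.

Zhang, J., Springenberg, J. T., Boedecker, J., and Burgard, W. Deep reinforcement learning with successor features for navigation across similar environments. *IROS*, 2017.

## 5. Supplementary Materials

### 5.1. Theoretical Proofs for a Fixed Table

In this subsection the table is fixed, $\|v\|\le B$, and every controller has uniformly bounded outputs. We omit the subscript $z$ when the node is clear. Define

$$D(y,y')=F(y')-F(y)-\langle q(y),y'-y\rangle.$$

#### Lemma 3

(a) $F_z(y^*)=v(z)$ and $\pi_{y^*}=\pi^*$.

(b) $D(y,y')$ is the expected sum, under $\pi_y$, of $\mathrm{KL}(\pi_y\|\pi_{y'})$ over the decisions in the step. In particular, $D(y,y')\ge\mathrm{KL}(q(y)\|q(y'))$.

(c) $\langle q(y),y'-y\rangle\le F(y')-F(y)\le\log\langle q(y),e^{y'-y}\rangle$.

Consequently, $F$ is monotone, commutes with adding constants and is 1-Lipschitz. Moreover, $D(y,y')\le\|y-y'\|^2/2$. The same statements hold for a local problem started at any state in $K$.

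**Proof:** With payoffs $\nu U^*$, the optimal values solve the local Bellman equations. This gives (a).

With $y'$ in place of $y$, the policy $\pi_y$ has value $F(y)+\langle q(y),y'-y\rangle$. Thus $D(y,y')$ is its suboptimality, and (1) for the local problem gives the first part of (b). By the chain rule, this sum is the KL divergence between the two laws of the step's trajectory. Data processing gives the second part.

The left inequality in (c) is $D\ge0$. For the right one, (b) and the Gibbs variational inequality give

$$F(y')-F(y)\le\langle q(y'),y'-y\rangle-\mathrm{KL}(q(y')\|q(y))\le\log\langle q(y),e^{y'-y}\rangle.$$

The consequences follow from (c) and Hoeffding's lemma. No step used the starting point. ♠

Call $d_t=D(y_t,y^*)$ the *loss* of step $t$. By definition,

$$\mathbb E[g_t+v(z_{t+1})\mid z_t,y_t]=v(z_t)-d_t.\tag{3}$$

We write $\mathbb E^*$ for expectation under the controller that always returns $y^*$. It follows $\pi^*$, so *the law of its path does not depend on the table*.

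Fix $h$ and a bounded function $f$ on nodes. For a controller started at $z$, define

$$W(z)=\mathbb E\Big[\sum_{t<T}g_t+f(z_T)\Big],\qquad \ell_h(z)=\mathbb E\sum_{t<T}d_t.$$

By (3),

$$W=v-\ell_h+\mathbb E(f-v)(z_T).\tag{4}$$

Let $\alpha=1/h$ at state nodes and $\alpha=0$ at pair nodes. Put $YW=\nu[\alpha f+(1-\alpha)W]$. The map $W\mapsto F(YW)$ is monotone on bounded functions, and its square is a $(1-1/h)$-contraction. Denote its fixed point by $\bar W$. Conditioning on the first step gives

$$W(z)=\mathbb E\big[F(y)+\langle q(y),YW-y\rangle\big]\le F_z(YW).\tag{5}$$

Hence $W\le\bar W$. We call $u=\bar W-W\ge0$ the controller's *gap* in the problem $(h,f)$.

#### Lemma 4

(a) If $\|f-v\|\le\kappa$, then $\|\bar W-v\|\le\kappa$, $|u-\ell_h|\le2\kappa$ and $\ell_h\le2u+2\kappa^2$.

(b) For $m\ge1$, $\|\ell_{mh}\|\le m\|\ell_h\|$. From any node, the expected total loss in $n$ steps is at most $(1+n/h)\|\ell_h\|$.

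**Proof:** The map $W\mapsto F(YW)$ preserves the ball of radius $\kappa$ around $v$. This proves the first claim, and (4) gives the second.

By the chain rule, convexity and Lemma 3(b), the law of $z_T$ has KL divergence at most $\ell_h$ from its law under $y^*$. Also $\bar W\ge v+\mathbb E^*(f-v)(z_T)$, since the right side is the value of the controller $y^*$. Pinsker's inequality and (4) now give

$$u\ge\ell_h-\kappa\sqrt{2\ell_h}\ge\ell_h/2-\kappa^2.$$

For (b), split the run at the rings of the $h$-clock. Each interval has conditional expected loss at most $\|\ell_h\|$. Keeping each ring with probability $1/m$ produces the $mh$-clock, whose first ring takes $m$ intervals on average. The expected number of intervals that start in the first $n$ steps is at most $1+n/h$. ♠

Policy iteration is a form of Newton's method (Puterman & Brumelle, 1979), and its regularised version converges quadratically near the optimum (Cen et al., 2022). We need a global version with no horizon factor in its main term.

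#### Lemma 5

Let a controller have value $W$ and gap at most $\bar u$ in the problem $(h,f)$. Suppose a second controller always returns $y$ with $\|y-YW\|\le\zeta$. Then its gap $u'$ satisfies

$$\|u'\|\le\bar u-1+e^{-\bar u}+6h\zeta.$$

In particular, $\|u'\|\le\bar u^2/2+6h\zeta$. If $\bar u\ge1$, then $\|u'\|\le\bar u-1/2+6h\zeta$.

**Proof:** Subtracting a constant from $y$ changes neither the port law nor the score. We may therefore assume $YW-2\zeta\le y\le YW$. Put

$$\theta=\bar u+2\zeta,\qquad x=Y\bar W-y,\qquad x_0=F(Y\bar W)-F(y).$$

Then $0\le(1-\alpha)\nu u\le x\le\theta$, so $0\le x_0\le\theta$. By (5), also $x_0\le u(z)+2\zeta$.

The function $\chi(t)=t-e^{-\theta}(e^t-1)$ is concave, increasing and 1-Lipschitz on $[0,\theta]$, with $\chi(0)=0$. Jensen's inequality gives $(1-\alpha)\nu\chi(u)\le\chi(x)$. Therefore

$$\begin{aligned}
D(y,Y\bar W)+(1-\alpha)\langle q(y),\nu\chi(u)\rangle
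&\le x_0-\langle q(y),x\rangle+\langle q(y),\chi(x)\rangle\\
&=x_0-e^{-\theta}\big(\langle q(y),e^x\rangle-1\big)\\
&\le\chi(x_0)\\
&\le\chi(u(z))+2\zeta,
\end{aligned}$$

where the third line uses Lemma 3(c). Applying the equality in (5) to the second controller gives

$$u'(z)=\mathbb E\big[D(y,Y\bar W)+(1-\alpha)\langle q(y),\nu u'\rangle\big].$$

Subtracting and iterating yields $u'-\chi(u)\le2\zeta\,\mathbb ET\le4h\zeta$. Finally, $\chi(u)\le\chi(\theta)\le\bar u-1+e^{-\bar u}+2\zeta$. ♠

The next lemma limits how strongly a controller can seek out errors in the table. It is a discrete form of the reverse Hölder inequality for exponential martingales (Kazamaki, 1994), proved by Khas'minskii's expansion. Liu (2026) obtains a related power-law coverage bound for KL-regularised RL.

#### Lemma 6

Suppose a controller always has $\|y-y^*\|\le1/10$, and its expected loss in $n$ steps is at most $1/64$ from every node. Let $\mathcal L$ be the likelihood ratio of its path of at most $n$ steps relative to the path under $y^*$. Then $\mathbb E^*\mathcal L^2\le2$.

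**Proof:** Enlarge the path to include the vectors $y_t$ and all the underlying states and actions. Under the reference law, draw $y_t$ in the same way, but ignore it and follow $\pi^*$. By Jensen's inequality it suffices to treat the enlarged paths. They contain finitely many decisions almost surely, and

$$\mathcal L=\prod_i\omega_i,\qquad\omega_i=\frac{\pi_y(a_i|s_i)}{\pi^*(a_i|s_i)}.$$

The local action values are within $1/10$ of $Q^*$, so every ratio is at most $e^{1/5}<2$.

Let $\beta_i$ be $\mathrm{KL}(\pi_y\|\pi^*)$ at decision $i$, and let $\mu_i$ be the conditional mean of $\omega_i^2$ under the controller. On $[0,2]$ we have $\omega\log\omega-\omega+1\ge(\omega-1)^2/4$. Hence

$$\mu_i-1=\sum_a\pi^*(a|s_i)\,(\omega_a-1)^2(\omega_a+2)\le16\beta_i,$$

where $\omega_a$ is the ratio for action $a$.

From any decision onwards, the conditional expected sum of the $\beta_i$ is at most $1/200+1/64<1/32$. Here Lemma 3 bounds the rest of the current step, and the hypothesis bounds the later steps. Expand $\prod_i(1+16\beta_i)$ over increasing tuples of indices. By successive conditioning, tuples of length $j$ contribute at most $2^{-j}$ in expectation. Thus $\mathbb E\prod_i\mu_i\le2$.

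The partial products of $\omega_i^2/\mu_i$ form a nonnegative martingale, so their limit has mean at most 1. By Cauchy–Schwarz,

$$\mathbb E^*\mathcal L^2=\mathbb E\mathcal L\le\Big(\mathbb E\prod_i\frac{\omega_i^2}{\mu_i}\Big)^{1/2}\Big(\mathbb E\prod_i\mu_i\Big)^{1/2}\le\sqrt2.\qquad♠$$

### 5.2. Removing the Noise

We compare the algorithm with a *repaired run*, defined for each fixed table from the innermost procedure outwards. Two repairs are made:

- An output of Mean that is more than $\zeta/2$ from its expectation is replaced by that expectation.
- In Lemma 2, an answer of the input estimator that is more than $\kappa$ from $v$ is replaced by $v$.

The actual and repaired runs agree until the first repair. By Hoeffding's inequality, each call to Mean is repaired with probability at most $e^{-\Lambda}$.

Consider a repaired call of $\mathrm{Improve}(c,h,\hat f,\zeta)$. Let $f$ be the mean of the repaired estimator, and let $W$ be the value of $c$ in the problem $(h,f)$. Suppose that $|\hat f|\le2B$, that $\|W\|\le12B$, and that the outputs of $c$ are bounded by $13B$. Lemma 3 gives $|F(y_t)|\le15B$, so $|g_t|\le28B$ and no clipping occurs. Truncation after $n$ steps changes the mean by at most $12B\Pr(T>n)\le\zeta/2$. Consequently the output always satisfies

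$$\|y-YW\|\le\zeta.\tag{6}$$

It is again bounded by $13B$. The bounds on $W$ established below therefore justify (6) inductively at every level.

#### Proof of Lemma 1

*Optimisation.* Here $f=0$, so Lemma 4(a) applies with $\kappa=B$. The zero controller has $d_t\le2B$, and hence $\|\ell_1\|\le4B$.

Suppose that $\|\ell_{h/2}\|\le4B$ at the start of round $h$ in line 2. By Lemma 4, the gap in the problem $(h,0)$ is at most $10B$, and so $\|W\|\le12B$. Since $6h\zeta\le\kappa_1/16$, Lemma 5 turns a gap bound $\bar u$ into $\max(\bar u,1)-1/4$. After $\lceil40B\rceil$ improvements the gap is at most 1. Then $\|\ell_h\|\le1+2B\le4B$, and the induction continues.

In line 3, each improvement turns a bound $\bar u\le1$ into $\bar u/2+\kappa_1/16$. Before the last improvement, the gap is at most $\kappa_1/4$. By (6) and Lemma 3, the repaired estimator is within $\kappa_1/2$ of $\bar W(z)$, the fixed point for $(h_0,0)$ at its starting node.

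*Noise.* Write $h=h_0$ and $\Delta=\bar W-v$. Then

$$Y\bar W-y^*=\nu[\alpha\xi+(1-\alpha)\Delta].$$

The term in $\xi$ is present only when the next node is a pair node. Apply the right inequality of Lemma 3(c) when $\lambda\ge1$, and the left one when $\lambda\le0$. In either case, Jensen's inequality gives

$$e^{\lambda\Delta(z)}\le\mathbb E^*\exp\big(\lambda[\alpha\xi+(1-\alpha)\Delta](z_1)\big).\tag{7}$$

The function $G=\tilde U+\bar W$ is the unique bounded solution of $G=\Phi(\nu[\alpha\tilde Q+(1-\alpha)G])$. Iterating this equation from zero shows that, at a pair node $(K,(s,a))$, it depends only on table entries at states outside $K$. Hence $\Delta=G-U^*$ at that node is independent of $\xi(s,a)$.

Let $m_1$ and $m_2$ be the suprema of $\log\mathbb E_\xi e^{\lambda\Delta}$ over state nodes and pair nodes respectively. Both are finite. From (7), independence, Hoeffding's lemma and concavity of $t\mapsto t^{1-1/h}$,

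$$m_2\le m_1,\qquad m_1\le\frac{\lambda^2B^2}{2h^2}+\Big(1-\frac1h\Big)m_2.$$

Both are therefore at most $\lambda^2B^2/(2h)$. Take $\lambda=\pm h\kappa_1/(2B^2)$, which has absolute value at least 1. Chernoff's bound gives

$$\Pr\big(|\Delta(z)|>\kappa_1/2\big)\le2e^{-h\kappa_1^2/(8B^2)}\le e^{-\Lambda}.$$

*Cost.* The recursion has $O(B\log(B\Lambda))$ levels. Rollout lengths and sample sizes are at most $(B\Lambda)^C$. Each step adds at most one state to $K$, so each node has at most $A(B\Lambda)^C$ ports. The branching factor is thus at most $(AB\Lambda)^C$, which gives $N_0$. A union bound over the repairs and the noise event completes the proof. ♠

#### Proof of Lemma 2

*The controllers.* Fix the table and consider the repaired run, in which $\|f-v\|\le\kappa$. We claim that, for $j=0,\dots,4$, the controller $c_j$ satisfies

$$\|y-y^*\|\le3\kappa,\qquad\|\ell_{m^j}\|\le12\kappa^2.\tag{8}$$

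For $c_0$ we have $\|y-y^*\|\le2\kappa$. Hence $d_t\le2\kappa^2$ and $\|\ell_1\|\le4\kappa^2$.

Suppose (8) holds for $c_{j-1}$. Lemma 4(b) gives $\|\ell_{m^j}\|\le12m\kappa^2\le\kappa$ for this controller. In the problem $(m^j,f)$ its gap is at most $3\kappa$, and (4) gives $\|W-v\|\le2\kappa$. By (6), the outputs of $c_j$ are within $3\kappa$ of $y^*$. By Lemma 5, the gap of $c_j$ is at most $9\kappa^2/2+6m^j\zeta\le5\kappa^2$. Lemma 4(a) now gives (8).

Whenever one of these controllers is rolled out with clock parameter $h$, it has $\|\ell_h\|\le\kappa$. Since $B\le1/\kappa$, we have $\log(24B/\zeta)\le7\log(1/\kappa)$. By Lemma 4(b), the expected loss of a rollout is at most $\kappa(3+14\log(1/\kappa))\le1/64$. Lemma 6 therefore applies to every rollout.

*The output.* Put $h=m^4\ge(24\kappa)^{-4}$, and fix a port $e$ of the starting node. In the final call to Improve, (3) and summation by parts give

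$$\mathbb EZ_e=y^*(e)+\mathbb EX-\mathbb E\sum_{t=1}^n\Pr(T>t)\,d_t-\Pr(T>n)\,\mathbb Ev(z_{n+1}),$$

where $X=\sum_{t=1}^n\Pr(T=t)\,\xi(z_t)$. By (8), Lemma 6 and Cauchy–Schwarz,

$$|y(e)-y^*(e)|\le2(\mathbb E^*X^2)^{1/2}+13\kappa^2.\tag{9}$$

Under $\mathbb E^*$ the path is independent of $\xi$, and its non-dummy pair nodes have distinct states. Also $\sum_t\Pr(T=t)^2\le1/h$. Given the path, $X$ is therefore sub-Gaussian with variance parameter $B^2/h$. It follows that $\mathbb E_\xi\mathbb E^*e^{hX^2/(4B^2)}\le\sqrt2$. Jensen's and Markov's inequalities yield

$$\Pr_\xi\Big(\mathbb E^*X^2>\frac{\kappa^3}{16}\Big)\le\sqrt2\exp\Big(-\frac{h\kappa^3}{64B^2}\Big)\le e^{-\Lambda},$$

where the last step uses $\kappa\le10^{-9}/(B^2\Lambda)$.

The starting node has at most $A$ ports. Outside an event of probability $Ae^{-\Lambda}$, (9) and Lemma 3 bound the error of the repaired output by $\kappa^{3/2}/2+13\kappa^2\le\kappa^{3/2}$.

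*Repairs of the input estimator.* The nodes at which $\hat f$ is called depend on the table, so its accuracy at fixed nodes cannot be used directly. Let $b_\xi(z)$ be its failure probability at $z$ given the table. Then $\mathbb E_\xi b_\xi(z)\le\delta$ for every $z$.

Number the ports of each node in a fixed way. A position in the recursion tree specifies a port number, a sample number and a time at each level. The call at that position is made at the end of a path consisting of steps through specified ports and at most five rollout segments of specified lengths. If a specified port does not exist, substitute the first port, which can only overcount calls.

Define a reference path by using $y^*$ on all the rollout segments. Its law does not depend on $\xi$. By Lemma 6 and the Markov property, the likelihood ratio of the whole path has second moment at most $2^5$. If $z$ is the endpoint, the probability of a repair at this position is at most

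$$\mathbb E_\xi\big[(32\,\mathbb E^*b_\xi(z)^2)^{1/2}\big]\le\big(32\,\mathbb E^*\mathbb E_\xi b_\xi(z)\big)^{1/2}\le6\sqrt\delta.$$

*Cost.* The recursion has six levels above $\hat f$. Since Read restarts the list $K$, all port counts, sample sizes and rollout lengths are at most $(AB\Lambda/\kappa)^C$. The number of positions satisfies a bound of the same form. Sum the failure probabilities and use $e^{-\Lambda}\le\sqrt\delta$. ♠

### 5.3. Implementation with a Simulator

#### Lemma 7

Let $N\ge2$, $|K|\le N$, $\|y\|\le N$ and $\eta\in(0,1/2]$. Each primitive operation can be approximated in time $(NABH/(\tau\eta))^C$. Draws are within $\eta$ of the correct law in total variation. The value $F_z(y)$ is within $\eta$ except with probability $\eta$.

**Proof:** State nodes and dummy nodes are explicit. At a pair node, every transition leaves $K$ with probability at least $1/H$. Rejection sampling with $\lceil H\log(1/\eta)\rceil$ trials therefore implements $\nu_e$.

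Write $\tilde V(s)=\mathrm{lse}\,\tilde Q(s,\cdot)$. With payoffs $y+\nu\tilde U$, the last term of (2) is

$$\big(1-\gamma p(K|e)\big)y_e+\gamma\,\mathbb E_{s'\sim p(\cdot|e)}\big[\mathbf 1\{s'\notin K\}\tilde V(s')\big].$$

For each $e$, estimate this expectation and the probabilities $p(s'|e)$, $s'\in K$, by empirical averages. Since $|\tilde V|\le H/\tau+B$, Hoeffding's inequality gives accuracy $\iota$ for all of them, with probability $1-\eta/2$, using $(NABH/(\tau\eta\iota))^C$ queries.

The true and empirical systems are both $\gamma$-contractions, and the true solution is bounded by $2H/\tau+B+N$. Their solutions thus differ by at most $(NBH/\tau)^C\iota$. Value iteration solves the empirical system to the same accuracy in polynomial time. This evaluates $F_z(y)$.

To draw a port, run the resulting softmax policy in the simulator until it leaves $K$, for at most $\lceil H\log(4/\eta)\rceil$ steps. At each decision, its total variation distance from $\pi_y$ is at most the error in the action values. Taking $\iota=(\tau\eta/(NABH))^{C}$ with $C$ large enough proves the lemma. ♠

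#### Proof of Theorem 1

Since $\tau\le1$, accuracy $\varepsilon$ in scaled units suffices. We obtain error $2\varepsilon$ and failure probability $3\delta$, and constant rescaling gives the statement.

*Exact primitives and bounded noise.* Suppose the scaled errors satisfy $|\xi|\le B$. Put

$$L=\log\frac1{\varepsilon\delta},\qquad b=B\log(2A),\qquad\Lambda=C_0(bL)^4,$$

where $C_0$ is a large absolute constant. Let $I$ be the number of passes through line 4, with input accuracies $\kappa_1,\dots,\kappa_I$. If $I\ge1$, then $\kappa_I>\varepsilon$, so $(3/2)^{I-1}\le L$. In all cases,

$$2^I\le2L^2,\qquad\prod_{i=1}^I\kappa_i^{-1}\le\varepsilon^{-3}.\tag{10}$$

Let $\bar N=(AB\Lambda/\varepsilon)^C$ bound the factors in Lemma 2. For large $C_0$, we have $\log N_0\le\Lambda/2$ and $\Lambda\ge4L^2(L+2\log\bar N)$. By Lemmas 1 and 2, the final failure probability is at most

$$\bar N^2\big(N_0e^{-\Lambda}\big)^{2^{-I}}\le\bar N^2e^{-\Lambda/(4L^2)}\le\delta.$$

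The number of primitive operations is at most $N_0\prod_i2(AB\Lambda/\kappa_i)^C$. By (10), it is bounded by a number $N_*$ with

$$\log N_*\le Cb\log^2(2bL)+CL.$$

Enlarging $C$, we may assume that $N_*$ also bounds every $|K|$ and $\|y\|$ in the run.

*Approximate primitives.* Apply Lemma 7 with $\eta=\varepsilon\delta/(4N_*)$. Every vector $y$ is zero or an average of rounded values. A computed value of $F$ is used only in one rounding probability or in the final answer. We can therefore couple the exact and approximate runs so that all draws and roundings agree, except with probability $2N_*\eta\le\delta$. On this event their answers differ by at most $\eta$. Writing $L'=\log(H/(\tau\varepsilon\delta))$, the running time $\mathcal T$ satisfies

$$\log\mathcal T\le Cb\log^2(2bL)+CL'.\tag{11}$$

All loops have predetermined bounds, so (11) holds for every input table.

If the original errors are bounded by $\sigma$, take $B=1+\sigma/\tau$, so that $b=\rho/2$. Separating the cases $L\le b^2$ and $L>b^2$ shows that $b\log^2(2bL)\le C(b\log^2(2b)+L)$. This proves the bounded case.

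*Sub-Gaussian noise.* Put $\bar\sigma=1+\sigma/\tau$ and run the algorithm with

$$B=\bar\sigma\sqrt{2\lambda},\qquad\lambda=C_1(\rho^2\log^4\rho+L').$$

For each entry, let $E$ be the union of $\{|\xi|>B\}$ and an independent auxiliary event of probability $e^{-\lambda}$. Then $e^{-\lambda}\le\Pr(E)\le3e^{-\lambda}$. For every real $t$, Jensen's inequality gives

$$\exp\big(t\,\mathbb E[\xi|E]\big)\le\exp(t^2\bar\sigma^2/2+\lambda),$$

and hence $|\mathbb E[\xi|E]|\le B$. Define $\xi'=\xi$ outside $E$ and $\xi'=\mathbb E[\xi|E]$ on $E$. These errors are independent, centred and bounded by $B$, so the preceding analysis applies to them.

The runs with $\xi$ and $\xi'$ agree until they read an entry where the tables differ. Each newly read entry is independent of the past. They therefore disagree with probability at most $3\mathcal Te^{-\lambda}$.

Here $b\le\rho\sqrt\lambda$, so (11) gives $\log\mathcal T\le C\rho\sqrt\lambda\log^2\lambda+CL'$. The function $\sqrt\lambda/\log^2\lambda$ is increasing for $\lambda\ge e^4$. For large $C_1$ it follows that $\log\mathcal T\le\lambda/2$ and $3e^{-\lambda/2}\le\delta$. This proves the general case. ♠

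#### Proof of Theorem 2

We return to the original units. Put

$$G=H(1+\log A),\qquad\varepsilon'=\frac{\tau\varepsilon}{6HG},\qquad\delta=\frac{\varepsilon}{4AHG}.$$

At a state $s$, apply Theorem 1 with $(\varepsilon',\delta)$ to every action, using fresh randomness. Call the resulting vector $x$, and draw an action from $\pi_x\propto e^{x/\tau}$. Let $\hat\pi(\cdot|s)$ be the law of this action given the table. The running time is as stated, since powers of $A$ are absorbed by $\Gamma$.

Let $W$ be the value obtained when the KL penalty is charged for the realised distribution $\pi_x$. Convexity gives $W\le V^{\hat\pi}$. Put $Q^W=r+\gamma pW$, so that $\|Q^W-Q^*\|\le G$. Define

$$J_s(x)=\langle\pi_x,Q^W(s,\cdot)\rangle-\tau\,\mathrm{KL}(\pi_x\|\mathrm{Unif})=\mathrm{lse}(x)+\langle\pi_x,Q^W(s,\cdot)-x\rangle.$$

Then $W(s)=\mathbb E_xJ_s(x)$, while

$$V^*(s)=J_s(Q^*(s,\cdot))+\gamma\,\mathbb E^{\pi^*}\big[(V^*-W)(s_1)\mid s_0=s\big].$$

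Subtracting and iterating gives

$$V^*(s_0)-W(s_0)=\mathbb E^{\pi^*}\sum_t\gamma^t\big[J_{s_t}(Q^*(s_t,\cdot))-\mathbb E_xJ_{s_t}(x)\big].$$

If $\|x-Q^*(s,\cdot)\|\le\varepsilon'$, then $\|\pi_x-\pi^*(\cdot|s)\|_1\le\varepsilon'/\tau$. The two values of $J_s$ then differ by at most $3G\varepsilon'/\tau$. In every case they differ by at most $2G$.

The states in the last display follow $\pi^*$ and are independent of the table. At each of them, some estimate fails with probability at most $A\delta$. The expected loss is therefore at most $HG(3\varepsilon'/\tau+2A\delta)=\varepsilon$. ♠

### 5.4. The Lower Bound

#### Proof of Theorem 3

We use the second-moment method for a planted path, as in Arias-Castro et al. (2008). Take a binary tree of depth $k$ with absorbing leaves, and identify its edges with state-action pairs. The entry to be estimated is a fixed edge at the root.

In the null target, all rewards are zero, so $Q^*=0$. In a planted target, a path $\theta$ is chosen uniformly among the $2^{k-1}$ paths that begin with the fixed edge. Its last edge has reward $\eta=\sigma/8$, and all other rewards are zero. Then $Q^*$ vanishes off $\theta$. Its values $x_1,\dots,x_k$ along $\theta$ lie in $[0,\eta]$ and satisfy

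$$x_k=\eta,\qquad x_i=\gamma\,\mathrm{lse}(0,x_{i+1})\ge\gamma x_{i+1}-\tau.$$

Since $\gamma^k\ge1/2$, we get $x_1\ge\eta/2-k\tau\ge\sigma/32$. Thus an accurate estimate exceeds $\sigma/64$ with probability at least $3/4$ in a planted target, and at most $1/4$ in the null target.

For bounded noise, let each table entry be $\pm\sigma/2$ with mean $Q^*$. For Gaussian noise, add $\mathcal N(0,\sigma^2)$. In both models, the likelihood ratio of one entry relative to the null has second moment at most $17/16$.

Let $\mathcal L_\theta$ be the likelihood ratio of the whole table. If $\theta$ and $\theta'$ share $j$ edges, then $\mathbb E_0[\mathcal L_\theta\mathcal L_{\theta'}]\le(17/16)^j$. The overlap of two independent paths is a geometric variable truncated at $k$, so

$$\mathbb E_0\big[(\mathbb E_\theta\mathcal L_\theta)^2\big]\le\sum_{j\ge1}(17/32)^j=17/15.$$

The planted and null tables are therefore within total variation distance $\frac12\sqrt{2/15}<1/5$.

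Suppose the algorithm makes at most $n$ simulator calls. Run it with a planted table but the null simulator. This agrees with the true planted run unless it queries the rewarded edge. Under the null table, that event has probability at most $n2^{1-k}$ for an independent uniform $\theta$. By Cauchy–Schwarz, its probability under the planted table is at most $\big((17/16)^k\,n2^{1-k}\big)^{1/2}$. Hence

$$\frac12\le\frac15+\sqrt{2n(17/32)^k},$$

which gives $n\ge(32/17)^k/25$. ♠
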